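# Near-Optimal Worst Case Filters via a Relative Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of Sun and Packard that FIR filters designed on finite grids come arbitrarily close to the optimal worst case $\mathcal H_\infty$ performance. The plant is a well-posed, robustly stable linear fractional model with real parametric uncertainty. All estimation errors of a given filter order lie in one finite dimensional space, so a fine grid measures each of them with small relative error, and the theorem follows from one chain of inequalities. The nondegeneracy assumption on the measurements is needed only when the design includes a norm constraint. The frequency grid must be chosen after the filter order $K$, and we show by example that the original statement is false if read in the opposite order. A frequency spacing proportional to $1/K$ suffices, and the uncertainty grid can be independent of $K$.**

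## I. Introduction

Sun and Packard [1] observed that worst case filter design under time-invariant uncertainty is convex in the filter. They proposed to solve it over FIR filters, on finite grids of parameters and frequencies. Basis functions and frequency grids were later used for uncertainty described by integral quadratic constraints [2]. The main result of [1], Theorem 7, says that the sampled design is $\epsilon$-suboptimal once the order is large and the grids are fine. Its proof introduces an intermediate semi-infinite problem and bounds its solution. It then establishes equicontinuity on a ball of filters, compares two minimizers, and invokes a theorem on optimal approximating subspaces from [3].

The closest general results concern discretization in Chebyshev approximation [4], [5, Ch. 3], [6]. The textbook argument in [5] shows that a fine grid nearly preserves the norm of every approximant. It uses this to bound the discrete minimizer, and then estimates the error through the moduli of continuity of the target and of the basis. Such norming inequalities go back to Bernstein; see the survey [7]. Deriving them from derivative bounds is standard for polynomial meshes [8], and they give relative error bounds in polynomial optimization [9]. We claim no novelty for this principle.

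The simplification here comes from applying it to the *estimation error itself*, by adjoining the target to the space of approximants. The resulting inequality holds for every filter of a given order, however large its norm. No bound on a minimizer, equicontinuous family or intermediate problem is then needed. The proof uses two elementary facts: norms on a finite dimensional space are equivalent, and a power series converges uniformly on compact subsets of its disk of convergence.

One point in the statement needs correction. Theorem 7 of [1] is deduced from a result that selects the grids for a *given* order $K$, but its wording places the grid spacings before $K$. Read literally, it is false. Theorem 2 below is the statement in the order in which [1] derives it. Theorem 5 recovers the rest of the literal statement: only the frequency spacing need depend on $K$, and we obtain the best possible order of dependence.

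Section II states the problem, and Section III contains the complete proof of the main theorem. Section IV tracks the dependence on $K$, Section V gives counterexamples, and Section VI concludes.

We write $\zeta$ for the delay variable. As in [1], $\mathcal{RH}_\infty$ consists of the real-rational matrices with no poles in $|\zeta|\le1$, and $\|F\|_\infty=\max_\theta\bar\sigma(F(e^{j\theta}))$, where $\bar\sigma$ is the largest singular value. We put $\underline\sigma(B)=\min_{|u|=1}|u^*B|$, so that $\bar\sigma(AB)\ge\bar\sigma(A)\underline\sigma(B)$, the inequality used in [1]. For a continuous matrix function $E$ on a compact set $S$, let $\|E\|_S=\max_{x\in S}\bar\sigma(E(x))$.

## II. Problem formulation

The uncertainty set is

$$\mathbf{B_\Delta}=\{\operatorname{diag}[\delta_1I_{r_1},\dots,\delta_sI_{r_s}]:\ \delta_i\in[-1,1]\}.$$

We identify $X=\mathbf{B_\Delta}\times[0,2\pi]$ with a box in $\mathbb R^{s+1}$, with distance $\bar\sigma(\Delta-\Delta')+|\theta-\theta'|$. Given $M_{ik}\in\mathcal{RH}_\infty$, the disturbance drives the signal to be estimated and the measurement through, respectively,

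$$\begin{aligned}R&=M_{11}+M_{12}\Delta(I-M_{32}\Delta)^{-1}M_{31},\\ V&=M_{21}+M_{22}\Delta(I-M_{32}\Delta)^{-1}M_{31}.\end{aligned}$$

These have sizes $n_z\times n_d$ and $n_y\times n_d$. Setting $\zeta=e^{j\theta}$, we regard them, and all filters, as functions on $X$. The model is assumed well-posed: $I-M_{32}(e^{j\theta})\Delta$ is invertible at every point of $X$. Thus $R$ and $V$ are smooth near the box $X$, and hence Lipschitz on it.

The worst case cost of a filter and its optimal value are

$$J(F)=\|R-FV\|_X,\qquad \Lambda=\inf_{F\in\mathcal{RH}_\infty^{n_z\times n_y}}J(F).\tag{1}$$

A *grid of mesh* $(\delta_\Delta,\delta_\theta)$ is a finite set $S=\mathcal F_\Delta\times\mathcal F_\Theta\subset X$ such that the open $\delta_\Delta$-balls about $\mathcal F_\Delta$ cover $\mathbf{B_\Delta}$ and the open $\delta_\theta$-balls about $\mathcal F_\Theta$ cover $[0,2\pi]$. The sampled cost and the space of FIR filters of order $K$ are

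$$J_S(F)=\|R-FV\|_S,\qquad \mathcal Q_K=\Big\{\sum_{k=1}^{K}Q_k\zeta^{k-1}:\ Q_k\in\mathbb R^{n_z\times n_y}\Big\}.$$

We use the two assumptions of [1].

1) $R(\Delta)$ and $V(\Delta)$ are stable for every $\Delta\in\mathbf{B_\Delta}$, and $\|R\|_X<\bar r$.
2) $\sup_\Delta\inf_\theta\underline\sigma(V(\Delta,e^{j\theta}))\ge\underline v$ for some $\underline v>0$.

With $\rho=2\bar r/\underline v$, the sampled problem in Theorem 7 of [1] is

$$\text{minimize }J_S(F)\quad\text{over }F\in\mathcal Q_K\text{ with }\|F\|_\infty\le\rho.\tag{2}$$

The semidefinite program that [1] uses for computation omits the constraint:

$$\text{minimize }J_S(F)\quad\text{over }F\in\mathcal Q_K.\tag{3}$$

Both minima are attained, the first by compactness and the second because it is the distance to a finite dimensional subspace. The version of (2) with a strict constraint is covered in Remark 3.

## III. $\epsilon$-suboptimal filters via a relative error bound

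We first show that a fine grid sees almost the whole cost of every filter in $\mathcal Q_K$. We then compare the sampled solution with one good FIR filter.

### A. Relative error of a grid

**Lemma 1:** For each $K$ there is a constant $C_K$ such that, for every $F\in\mathcal Q_K$ and every grid $S$ of mesh $(\delta_\Delta,\delta_\theta)$,

$$J_S(F)\ge\big(1-C_K(\delta_\Delta+\delta_\theta)\big)J(F).$$

*Proof:* The set $\{tR-FV:\ t\in\mathbb R,\ F\in\mathcal Q_K\}$ is a finite dimensional vector space of Lipschitz functions on $X$. Let $\operatorname{Lip}(E)$ denote the least Lipschitz constant of $E$. The norms $\|E\|_X$ and $\|E\|_X+\operatorname{Lip}(E)$ are equivalent on this space, so $\operatorname{Lip}(E)\le C_K\|E\|_X$ there for some $C_K$.

Take $E=R-FV$, a point $x$ where $\bar\sigma(E)$ is largest, and $x'\in S$ within $\delta_\Delta+\delta_\theta$ of $x$. Then

$$J_S(F)\ge\bar\sigma(E(x'))\ge J(F)-C_K(\delta_\Delta+\delta_\theta)J(F).\qquad\blacksquare$$

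### B. Comparison with one FIR filter

**Theorem 2:** Let the model be well-posed and satisfy Assumptions 1 and 2. For every $\epsilon>0$ there is $K_0<\infty$, and for every $K\ge K_0$ there are $\delta_\Delta,\delta_\theta>0$, such that on any grid of mesh $(\delta_\Delta,\delta_\theta)$ every solution $F^*$ of (2) satisfies

$$\Lambda\le J(F^*)\le\Lambda+\epsilon.\tag{4}$$

The same holds for (3), without Assumption 2.

*Proof:* Since $\Lambda\le J(0)<\bar r$, we can fix $\lambda$ with $\Lambda<\lambda<\min\{\Lambda+\epsilon,\bar r\}$. By (1), some filter in $\mathcal{RH}_\infty$ has cost below $\lambda$. It is analytic on a disk of radius greater than one, so its Taylor polynomials, which are real, converge to it uniformly on the unit circle. As $V$ is bounded, one of them, $P\in\mathcal Q_{K_0}$, has $J(P)<\lambda$.

Let $K\ge K_0$. Then $P$ is feasible for (3). Under Assumption 2 it is also feasible for (2), because

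$$\underline v\,\|P\|_\infty\le\|PV\|_X\le J(P)+\|R\|_X<2\bar r.\tag{5}$$

Choose the mesh so that $C_K(\delta_\Delta+\delta_\theta)\le1-\lambda/(\Lambda+\epsilon)$. Lemma 1 and the optimality of $F^*$ give

$$\frac{\lambda}{\Lambda+\epsilon}\,J(F^*)\le J_S(F^*)\le J_S(P)\le J(P)<\lambda.\tag{6}$$

Hence $J(F^*)<\Lambda+\epsilon$. The lower bound in (4) is the definition of $\Lambda$. ∎

The use of a polynomial close to a nearly optimal rational filter is shared with [1]. Estimate (5) is also from there, where it bounds the solution of the intermediate problem. Here it only checks that $P$ is feasible.

**Remark 3:** Of $F^*$, the chain (6) uses only that $F^*\in\mathcal Q_K$ and $J_S(F^*)\le\lambda$. So (4) holds for any feasible filter whose sampled cost is within $\lambda-J(P)$ of the infimum, a tolerance independent of $K$ and $S$. Since (5) is strict, this also covers exact and approximate minimizers over the open ball $\|F\|_\infty<\rho$, which is how [1] writes the constraint.

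## IV. An error bound uniform in the filter order

The proof of Theorem 2 did not need to know how $C_K$ grows. Clearing denominators gives this information, and shows that only the frequency variable is affected.

**Lemma 4:** There is a constant $C>0$, depending only on the plant, such that for all $K$, all $F\in\mathcal Q_K$ and all grids $S$ of mesh $(\delta_\Delta,\delta_\theta)$,

$$J_S(F)\ge\big(1-C(\delta_\Delta+K\delta_\theta)\big)J(F).$$

*Proof:* Let $a(\zeta)$ be a common denominator of the entries of the $M_{ik}$, with no zeros on the unit circle. Put $q=a\det(aI-aM_{32}\Delta)$. This is a polynomial in $(\delta_1,\dots,\delta_s,\zeta)$ with no zeros on $X$. By Cramer's rule, $qR$ and $qV$ are polynomials. Let $m\ge1$ bound their degrees in each variable. For $E=R-FV$, the polynomial $N=qE$ has degree at most $m$ in each $\delta_i$, and at most $n:=mK\ge m+K-1$ in $\zeta$.

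Differentiation is a bounded map on the finite dimensional space of $n_z\times n_d$ matrix polynomials of degree at most $m$ on $[-1,1]$. Hence $\|\partial_{\delta_i}N\|_X\le c\|N\|_X$, with $c$ independent of $K$.

For $\theta$ we use the usual Cauchy argument for a weak form of Bernstein's inequality. Fix $\Delta$. The maximum principle, applied to $N(\zeta)$ and $\zeta^nN(1/\zeta)$, gives $\bar\sigma(N(\zeta))\le\max\{1,|\zeta|\}^n\|N\|_X$ for all complex $\zeta$. Cauchy's estimate on the circle of radius $1/n$ about $e^{j\theta}$ then gives

$$\|\partial_\theta N\|_X\le n(1+1/n)^n\|N\|_X\le3mK\|N\|_X.$$

Now $\|N\|_X\le\|q\|_XJ(F)$, and $\partial E=(\partial N-E\,\partial q)/q$ for each partial derivative $\partial$. Since $1/q$ and the derivatives of $q$ are bounded on $X$,

$$\sum_{i=1}^s\|\partial_{\delta_i}E\|_X\le CJ(F),\qquad\|\partial_\theta E\|_X\le CKJ(F),$$

with $C$ depending only on the plant. Integrating along the segment from a maximum point of $\bar\sigma(E)$ to a grid point within $\delta_\Delta$ in $\Delta$ and $\delta_\theta$ in $\theta$ proves the claim. ∎

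**Theorem 5:** Let the model be well-posed and satisfy Assumptions 1 and 2. For every $\epsilon>0$ there are $K_0<\infty$ and $h>0$ such that (4) holds for all $K\ge K_0$, all grids of mesh $(h,h/K)$ and all solutions $F^*$ of (2). The same holds for (3), without Assumption 2.

*Proof:* Take $\lambda$, $P$ and $K_0$ as in the proof of Theorem 2, and define $h$ by $2Ch=1-\lambda/(\Lambda+\epsilon)$. Then (6) holds, with Lemma 4 in place of Lemma 1. ∎

## V. Examples

### A. The frequency grid must depend on the order

Consider one-step prediction: $R=1$ and $V=\zeta$, with no dependence on $\Delta$. Both assumptions hold, and any admissible $\bar r$ and $\underline v$ give $\rho>2$. Every error $1-\zeta F(\zeta)$ equals $1$ at $\zeta=0$, so $J(F)\ge1$ by the maximum principle. Since $J(0)=1$, we have $\Lambda=1$.

Take any $\mathcal F_\Delta$, and let $\mathcal F_\Theta=\{2\pi k/K:\ 0\le k\le K\}$. This frequency grid is admissible for every $\delta_\theta>\pi/K$. A filter has sampled cost zero exactly when it agrees with $\zeta^{K-1}$ at all $K$th roots of unity. In $\mathcal Q_K$ the only such filter is $F^*=\zeta^{K-1}$, which has norm $1<\rho$. It is therefore the unique solution of both (2) and (3), and

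$$J(F^*)=\|1-\zeta^K\|_\infty=2=\Lambda+1.$$

For $\epsilon<1$, a guarantee over all grids of a given mesh thus requires $\delta_\theta\le\pi/K$. No single $\delta_\theta$ serves all $K\ge K_0$, which refutes the literal reading of Theorem 7 of [1]. It also shows that the order $1/K$ in Theorem 5 cannot be improved in general.

### B. The meaning of Assumption 2

With our definition of $\underline\sigma$, Assumption 2 implies $n_y\le n_d$. For a tall $V$ one might instead read $\underline\sigma$ as the smallest of its $n_d$ singular values. The inequality $\bar\sigma(AB)\ge\bar\sigma(A)\underline\sigma(B)$ used in [1] then fails, and so does the theorem for (2).

Take $R=\delta$ and $V=[\,1\ \ \delta/8\,]^T$, with $\delta\in[-1,1]$. That reading allows $\bar r=2$, $\underline v=1$ and $\rho=4$. The filter $[\,0\ \ 8\,]$ gives $\Lambda=0$. But if $F=[\,F_1\ \ F_2\,]$ has norm at most $4$, comparing the errors at $\delta=1$ and $\delta=-1$ gives $J(F)\ge\|1-F_2/8\|_\infty\ge1/2$. The statements for (3) in Theorems 2 and 5 apply to such plants without change.

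## VI. Conclusion

For well-posed, robustly stable models, near-optimality of sampled FIR designs follows from one norming inequality for the estimation error and a comparison with one Taylor polynomial. Assumption 2 serves only to keep that polynomial inside the norm constraint. A fixed uncertainty grid and $O(K)$ frequencies suffice for a given plant and accuracy. We have not tried to make the constants small, so worst case analysis as in [1] remains the practical way to certify a particular design.
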